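# Polynomial-Time Nonlinear Meta-Learning from Non-IID Non-Isotropic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $T$ regression tasks whose labels are unknown, task-specific Lipschitz functions of the same $r$ linear features of a $d$-dimensional covariate. With iid covariates, finding these features is cryptographically hard even for one task. We show that temporal correlation removes this obstacle. Let each task's covariates follow its own unknown, non-isotropic linear Gaussian dynamics, sampled at a sufficiently high rate that does not depend on $d$. Then a polynomial-time algorithm, which needs no initialization, recovers the features from $N$ transitions per task with squared error $O(d/(NT))$. The required $N$ depends on neither $d$ nor $T$, and all constants are polynomial in the remaining parameters. The algorithm also handles nonlinear dynamics, up to an additive error proportional to the sampling period. For reversible dynamics, we determine the exact exponent of the correlation time at which the problem becomes tractable, under a standard lattice assumption.

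## 1 Introduction

Sharing a representation lets many small datasets do the work of one large dataset. Zhang, Toso, Anderson and Matni (2023) observed that this benefit is fragile. When covariates are non-isotropic, natural algorithms incur biases that do not average out over tasks. Their algorithm, De-bias & Feature-Whiten (DFW), addresses this for linear models, given a good initialization and $N\gtrsim d$ samples per task. They close by asking whether an efficient algorithm can retain joint scaling in $N$ and $T$ for *nonlinear* meta-learning from non-iid, non-isotropic data.

We answer this question for the model

$$y=g_t(\Phi_\star x)+\text{noise},\qquad \Phi_\star\in\mathbb R^{r\times d},$$

where each head $g_t$ is an arbitrary Lipschitz function, such as a deep network. Three difficulties arise. A task may have far too few samples to learn its head. It may also have too few to estimate its covariance. Finally, the iid problem is computationally hard even when both are known.

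Dependence between samples is usually treated as a cost, paid through a mixing time. Here it is what makes an efficient algorithm possible.

**Contributions:**

- We give a polynomial-time algorithm for all Lipschitz heads and unknown task-specific dynamics. It needs $\tilde O(d)$ transitions in total and a dimension-free number per task (Theorem 3.8).
- For linear Gaussian dynamics, its error has no floor. It decays as $d/(NT)$ when $T\to\infty$ with $N$ and the sampling rate fixed.
- For reversible dynamics, any positive correlation gives the same rate after $\tilde O(d^2)$ transitions. We also identify how much correlation is needed for the constants to be polynomial (Theorems 4.1 and 4.2).

**Theorem 1.1 (main result, informal).** *Suppose the heads are 1-Lipschitz, and discarding any one feature direction raises the task-averaged squared error by at least $\lambda$. Let the covariates follow task-specific linear Gaussian dynamics with conditioning $\kappa$. If the sampling rate and $N$ exceed $\mathrm{poly}(r,\kappa,1/\lambda)$, and $NT=\tilde\Omega(d)$, then a polynomial-time algorithm achieves*

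$$\operatorname{dist}(\hat\Phi,\Phi_\star)^2\le \mathrm{poly}(r,\kappa,1/\lambda,\text{noise level},\text{sampling rate})\cdot\frac{d}{NT}.$$

### 1.1 Related Work

**Multi-task representation learning:** The linear theory includes Du et al. (2021), Tripuraneni et al. (2021) and Zhang et al. (2023). The closest nonlinear results are by Niu et al. (2024) and Cai, Chakraborty and Kpotufe (2026), the latter with sharp rates for single-index heads. Both need the label to correlate linearly with the features. Their nonlinear results use iid Gaussian covariates with an identity or common covariance. Collins et al. (2024) analyze two-layer networks under a common input distribution, and Meunier et al. (2023) study kernel representations. Zhang et al. (2024) allow dependent, non-identical covariates, but analyze an empirical risk minimizer. We know of no earlier efficient algorithm for arbitrary Lipschitz heads with unknown task-specific covariances.

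**Hardness with iid data:** For every $k$, some Lipschitz head forces statistical query and low-degree algorithms to use order $d^{k/2}$ samples (Damian et al., 2024). Periodic heads are hard under lattice assumptions (Bruna et al., 2021; Song et al., 2021). Our lower bound extends the latter reduction to correlated samples.

**Random walks and queries:** The idea that correlated samples can make learning easier is due to Bshouty et al. (2005), for the uniform walk on the hypercube. With query access, finite differences and smoothed gradients reveal a relevant subspace (Fornasier et al., 2012; Diakonikolas et al., 2024). These works concern one function and a known perturbation law. In our setting that law is unknown, varies across tasks, and cannot be estimated from any one task.

**Techniques:** We build on principal Hessian directions (Li, 1992), pairwise differences (Li et al., 2005), residualized estimating equations (Ma and Zhu, 2012), greedy low-rank pursuit (Shalev-Shwartz et al., 2011), independent replicas (as in Niu et al., 2024), and the update of Oja (1982).

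## 2 Problem Formulation

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_{L^q}$ is the moment norm. The projectors onto a subspace $S$ and its complement are $P_S$ and $P_S^\perp$. For a scalar $f$ and a matrix $Y$, $\operatorname{Cov}(f,Y)=\mathbb E[(f-\mathbb Ef)Y]$. The letter $C$ denotes universal constants that may change between occurrences. We omit the task index when it is clear.

**Transition Model.** Fix a sampling period $\varepsilon\in(0,1]$. A transition of task $t$ is a tuple $(x,x',y,y')$ with

$$x'=x+\varepsilon b+\sqrt\varepsilon\,\nu,\qquad \nu\sim\mathcal N(0,Q_t),\tag{1}$$

$$y=g_t(\Phi_\star x)+w,\qquad y'=g_t(\Phi_\star x')+w'.\tag{2}$$

The pair $(x,b)$ of state and drift, the process noise $\nu$, and the measurement noise $(w,w')$ are mutually independent. Their laws are unknown and may differ across tasks. The drift may be a nonlinear function of the state. We speak of the *linear Gaussian case* when $(x,b)$ is centered and jointly Gaussian in every task.

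The matrix $\Phi_\star$ has orthonormal rows, and we write $z=\Phi_\star x$ and $z'=\Phi_\star x'$. After rescaling the labels, each $g_t:\mathbb R^r\to\mathbb R^{d_y}$ is 1-Lipschitz. The noises $w,w'$ are centered, and their Euclidean norms have $L^q$ norm at most $\sigma\sqrt q$ for all $q\ge2$.

**Multi-Task Subspace Recovery.** We observe $N$ independent transitions from each of $T$ independent tasks. Corollary 3.10 treats one trajectory per task. The goal is to estimate the row space $V$ of $\Phi_\star$.

**Definition 2.1 (Subspace distance).** For $r$-dimensional subspaces,
$$\operatorname{dist}(S,V)=\|P_S^\perp P_V\|_F=\|P_S-P_V\|_F/\sqrt2.$$
A matrix with orthonormal rows is identified with its row space.

## 3 Sample-Efficient Nonlinear Meta-Learning

### 3.1 Perils of Fitting Heads and Pooling Moments

Alternating schemes fit a head for each task and then update the representation. Fitting a general Lipschitz head takes exponentially many samples in $r$, and its bias does not shrink with $T$. We therefore never fit the heads. We work with the increments

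$$e=\frac{x'-x}{\sqrt\varepsilon}=\nu+\sqrt\varepsilon\, b,\qquad \ell=\frac{\|y'-y\|^2}{\varepsilon}.$$

The label changes more when the state moves along a relevant direction. Lemma 3.4 makes this precise: $\operatorname{Cov}(\ell,ee^\top)\approx Q_tG_tQ_t$, where $G_t\succeq0$ has range in $V$. Positivity prevents cancellation between tasks.

Pooling these moments is not enough, for two reasons.

1. The range of $Q_tG_tQ_t$ lies in $Q_tV$, which varies with the task. Whitening by the full sample covariance, as DFW does, requires $N\ge d$.
2. The approximation error depends on $\varepsilon$ and does not vanish as $T\to\infty$.

### 3.2 A Head-Free Algorithm: Grow, Trim & Refine

We de-bias and whiten only relative to a small working subspace $S$. Let the rows of $\Psi$ be an orthonormal basis of $S$, and put $\varphi=(\Psi x,\Psi e)$. Take a *main* transition and $m$ *auxiliary* transitions, indexed by $j$, from the same task. Set

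$$\hat\Omega=\frac1m\sum_j\varphi_j\varphi_j^\top,\qquad \hat Q=\frac1m\sum_j\Psi e_je_j^\top\Psi^\top .$$

If $\hat\Omega\succeq I/4$, define the *de-biased* and *whitened* increments of the main transition by

$$\check e=e-\sum_j a_je_j,\quad a_j=\tfrac1m\varphi_j^\top\hat\Omega^{-1}\varphi,\qquad\qquad \bar e=\Psi^\top\hat Q^{-1}\Psi e.\tag{3}$$

Otherwise set both to zero. When $S=\{0\}$, take $\check e=e$ and $\bar e=0$. Since $\sum_ja_j\varphi_j=\varphi$, we always have $\check e\in S^\perp$ and $\bar e\in S$.

A *block* consists of one main transition, two auxiliary sets, and one more transition with label increment $\tilde\ell$. Let $\Delta=\ell-\tilde\ell$. With superscripts indicating the auxiliary set used, the block yields

$$X_1=\Delta\,\check e^{(1)}\check e^{(2)\top},\qquad X_2=\Delta\,\bar e^{(1)}\bar e^{(2)\top},\qquad X_3=\Delta\,\check e^{(1)}\bar e^{(2)\top}.\tag{4}$$

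We call any rule that maps a subspace and a block to three such matrices a *probe*.

**Algorithm 1 (Grow, Trim & Refine, GTR).** The inputs are $r$, an integer $L\ge\max\{r,100\}$, and a probe. Let $s=L^{40}$. Divide each task's data into $s+2$ groups of $n$ blocks, with $n$ as large as possible.

1. **Grow.** Start from $S=\{0\}$ and repeat $s$ times. Average $X_1$ over a fresh group from every task, symmetrize, and add a top eigenvector to $S$.
2. **Trim.** Average $X_2$ over a fresh group from every task and symmetrize. Let $\hat\Phi_0$ span its top $r$ eigenvectors.
3. **Refine.** For $j=1,\dots,J=\lfloor nT/(2L^2)\rfloor$, draw an unused block uniformly from the last groups. Compute $X_3$ at the row space of $\hat\Phi_{j-1}$. Let $\hat\Phi_j$ orthonormalize the rows of
$$\hat\Phi_{j-1}+\eta_j\hat\Phi_{j-1}X_3^\top,\qquad \eta_j=\frac{4L}{j+1}.$$
If $\operatorname{dist}(\hat\Phi_j,\hat\Phi_0)>2L^{-5}$, reset $\hat\Phi_j=\hat\Phi_0$.

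Return $\hat\Phi=\hat\Phi_J$. The algorithm uses only least squares, eigendecompositions and QR factorizations.

### 3.3 Algorithm Guarantees

**Assumption 3.1 (Regular covariates).** For some $\kappa\ge1$, every task satisfies the following.

(a) $I\preceq Q_t\preceq\kappa I$ and $\mathbb Exx^\top\succeq I$. For unit $u$ and $q\ge2$, both $\langle u,x\rangle$ and $\langle u,b\rangle$ have $L^q$ norm at most $\sqrt{\kappa q}$.

(b) For $a\in\mathbb R^r$, the laws of $z$ and $z+a$ are within total variation distance $\kappa\|a\|$.

(c) For unit $v\in\mathbb R^r$, write $z_{-v}=z-\langle v,z\rangle v$. Every smooth Lipschitz $h$ satisfies $\mathbb E\operatorname{Var}(h(z)\mid z_{-v})\le\kappa\,\mathbb E(\partial_vh(z))^2$.

Parts (b) and (c) concern only the $r$ features. They hold when $z$ is Gaussian with covariance between $I$ and $\kappa I$. With a larger $\kappa$, they survive bounded Lipschitz perturbations of the log-density.

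**Definition 3.2 (Task diversity).** The tasks are *$\lambda$-diverse*, for $\lambda\in(0,1]$, if every unit $v\in\mathbb R^r$ satisfies
$$\frac1T\sum_t\mathbb E\big\|g_t(z)-\mathbb E[g_t(z)\mid z_{-v}]\big\|^2\ge\lambda .$$
We write $K=2r\kappa/\lambda$.

**Remark 3.3.** This says only that each feature direction is useful for prediction. It requires no correlation between labels and low-degree polynomials. For linear heads $F_t$ and Gaussian features, it agrees up to a factor $O(\kappa)$ with the usual condition $\frac1T\sum_tF_t^\top F_t\succeq\lambda I$.

The analysis has three parts. The first extracts a positive signal from any Lipschitz head.

**Lemma 3.4 (Increment moments).** *Let Assumption 3.1 and $\lambda$-diversity hold, and let $\varepsilon\le K^{-C}$. Put $f=\|g_t(z')-g_t(z)\|^2/\varepsilon$. There are symmetric matrices $H_t,G_t$ with ranges in $V$ such that*
$$\operatorname{Cov}(f,\nu\nu^\top)=Q_tH_tQ_t,\qquad \|H_t-G_t\|\le K^C\sqrt\varepsilon,$$
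$$0\preceq G_t\preceq2P_V,\qquad \frac1T\sum_tG_t\succeq\frac\lambda\kappa P_V .$$

The second part isolates what GTR needs from a probe. For a covariance $Q$ and a subspace $S$, define

$$B=\Psi^\top(\Psi Q\Psi^\top)^{-1}\Psi,\qquad A=I-QB,\qquad Q_{|S}=AQ=Q-QBQ .$$

Thus $Q_{|S}$ is the conditional covariance of $\nu\sim\mathcal N(0,Q)$ given $P_S\nu$.

**Definition 3.5 (Accurate probe).** Let $I\preceq Q_t\preceq LI$. Call a family $(G_t)$ *admissible* if $0\preceq G_t\preceq LP_V$ and $\frac1T\sum_tG_t\succeq P_V/L$. A probe is *$(M_1,M_2,\beta)$-accurate*, with $M_1\ge1$, if the following hold for every task.

**(P1)** For one admissible family and all $S$ of dimension at most $s$,
$$\|\mathbb EX_1-Q_{|S}GQ_{|S}\|\le\tfrac1{2s},\qquad \|\mathbb EX_2-BQGQB\|\le\tfrac1{2s}.$$
Also, $\|u^\top X_iv\|_{L^q}\le q^5M_1$ for $i=1,2$, unit $u,v$, and $q\ge2$.

**(P2)** If $\dim S=r$ and $\delta=\operatorname{dist}(S,V)\le3L^{-5}$, then $X_3=P_S^\perp X_3P_S$ and $\mathbb E\|X_3\|_F^2\le M_2^2d$. Moreover, for an admissible family that may depend on $S$,
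$$\|\mathbb EX_3-Q_{|S}GQB\|\le\tfrac{\delta}{2s}+\beta .$$

When $\beta=0$, the bias in (P2) is proportional to the current error, so it creates no floor.

**Proposition 3.6 (Convergence of GTR).** *With an $(M_1,M_2,\beta)$-accurate probe and $nT\ge L^CM_1^2\,d\log^C(2dnT)$, with probability at least $0.9$,*
$$\operatorname{dist}(\hat\Phi,\Phi_\star)^2\le L^C\Big(\frac{M_2^2d}{nT}+\beta^2\Big).$$

The third part verifies accuracy.

**Lemma 3.7 (De-biasing).** *In the setting of Lemma 3.4, let $L=\lceil\max\{K,100\}\rceil$. There is a universal integer $C_0$ such that, for $m=L^{C_0}$ and $\varepsilon\le L^{-C_0}$, the probe (4) is accurate with $M_1=M_2=L^C(1+\sigma^2/\varepsilon)$ and $\beta=L^C\sqrt\varepsilon$. In the linear Gaussian case, one can take $\beta=0$.*

**Theorem 3.8 (Main result).** *Let Assumption 3.1 and $\lambda$-diversity hold. Suppose*
$$\varepsilon\le K^{-C},\qquad N\ge K^C,\qquad NT\ge K^C\Big(1+\frac{\sigma^2}{\varepsilon}\Big)^2d\log^C(2dNT).$$
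*Given $r$, $\varepsilon$ and $K$, GTR runs in time polynomial in the size of the data. In the linear Gaussian case, with probability at least $0.9$,*
$$\operatorname{dist}(\hat\Phi,\Phi_\star)^2\le K^C\Big(1+\frac{\sigma^2}{\varepsilon}\Big)^2\frac{d}{NT}.$$
*For general states and drifts, the same bound holds with $K^C\varepsilon$ added.*

*Proof.* With the choices in Lemma 3.7, $L\le K^7$ and $(s+2)(2m+2)\le K^C$. Hence $n\ge\max\{1,N/K^C\}$. Apply Proposition 3.6. ∎

The three component results are proved in Appendix A.

**Remark 3.9 (Rate and transfer).** For fixed $\sigma>0$, the dependence on $d/(NT)$ is optimal, since the case $r=1$, $g_t(z)=z$ is ordinary linear regression. The sampling period does not shrink with $d$, so consecutive states may be far apart, at distance about $\sqrt{\varepsilon d}$. For a new task with a 1-Lipschitz head $g$ and $\mathbb Exx^\top\preceq\kappa I$, the learned features lose little:
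$$\mathbb E\|g(\Phi_\star x)-g(\Phi_\star\hat\Phi^\top\hat\Phi x)\|^2\le\kappa\operatorname{dist}(\hat\Phi,\Phi_\star)^2 .$$

**Corollary 3.10 (One trajectory per task).** *Let task $t$ supply $N'$ steps of the stationary system $x_{i+1}=x_i+\varepsilon\mathcal A_tx_i+\sqrt\varepsilon\nu_i$, with iid $\nu_i\sim\mathcal N(0,Q_t)$ and iid measurement noise. Suppose its state covariance $\Sigma_t$ and $Q_t$ lie between $I$ and $\kappa I$, and $\|\mathcal A_t\Sigma_t^{1/2}\|^2\le\kappa$. Put*
$$\tau_{\rm mix}=1+\lceil(\kappa/\varepsilon)\log(10^4dN'T)\rceil .$$
*Then the linear Gaussian case of Theorem 3.8 holds with $N=\lfloor N'/\tau_{\rm mix}\rfloor$ and probability at least $0.89$.*

## 4 How Much Correlation Is Needed?

Theorem 3.8 requires fast sampling. For reversible dynamics, a different probe works at every positive correlation.

**Theorem 4.1 (Any positive correlation).** *Replace (1) and Assumption 3.1 by the following. In task $t$, the pair $(x,x')$ is centered Gaussian and independent of $(w,w')$. Both components have covariance $\Sigma_t$, with $I\preceq\Sigma_t\preceq\kappa I$. The cross-covariance $\Gamma_t$ is symmetric, and*
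$$\rho\Sigma_t\preceq\Gamma_t\preceq\bar\rho\,\Sigma_t,\qquad 0<\rho\le\bar\rho<1.$$
*Let the tasks be $\lambda$-diverse, and put $\tilde K=K\rho^{-K}/(1-\bar\rho)$. Suppose*
$$N\ge\tilde K^C,\qquad NT\ge\tilde K^C(1+\sigma^2)^4d^2\log^C(2dNT).$$
*Then GTR, with the probe of Appendix A.4, achieves with probability at least $0.9$*
$$\operatorname{dist}(\hat\Phi,\Phi_\star)^2\le\tilde K^C(1+\sigma^2)^4\frac d{NT}.$$

At any fixed positive correlation, then, $\tilde O(d^2)$ transitions suffice for every fixed family of Lipschitz heads. For iid data, the lower bounds of Damian et al. (2024) have an unbounded exponent.

Now take $\rho=\bar\rho$ and let $K$ grow. If $1-\rho\le K^{-1}$, then $\rho^{-K}\le4$, so the algorithm is polynomial in all parameters. The exponent of $K$ in this condition is exact.

**Theorem 4.2 (Weaker correlation is hard).** *Assume that no polynomial-time quantum algorithm approximates the lattice problem GapSVP within polynomial factors. Consider the setting of Theorem 4.1 with $T=r=\kappa=\sigma=1$ and $\Gamma=\rho I$. Fix $\alpha\in(0,1)$. No algorithm using $\mathrm{poly}(d,K,1/(1-\rho),1/\delta)$ time and transitions attains $\operatorname{dist}(\hat\Phi,\Phi_\star)\le\delta$ with probability $2/3$ on all instances with $1-\rho\le K^{-\alpha}$. The same holds for iid data, $\rho=0$. Both statements hold even if the head is known.*

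## 5 Discussion and Future Work

Temporally correlated data allow a shared subspace to be learned efficiently under arbitrary Lipschitz heads, without learning any head or any full covariance matrix.

The results have several limits. The shared layer is linear: if the tasks share a deeper network, we recover only the row space of its first layer. The process noise is Gaussian and independent of the state. The polynomial exponents are large and have not been optimized, and we report no experiments. It remains open whether the additive term for nonlinear dynamics can be removed, and whether the $d^2$ burn-in of Theorem 4.1 is necessary.

## Appendix A: Theoretical Analysis of GTR (Algorithm 1)

### A.1 Preliminaries

Let $I\preceq Q\preceq LI$. By least squares,
$$u^\top Q_{|S}u=\min_{u'\in S}(u-u')^\top Q(u-u'),$$
with minimizer $u'=BQu$. Also, $Q^{-1/2}AQ^{1/2}$ is an orthogonal projector, and $\Psi A=0$. Therefore

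$$P_S^\perp\preceq Q_{|S}\preceq LP_S^\perp,\qquad \|u-BQu\|^2\le u^\top Q_{|S}u,\qquad A=P_S^\perp A,\qquad \|A\|\le\sqrt L.\tag{5}$$

Since $AQ\Psi^\top=0$, the vectors $A\nu$ and $\Psi\nu$ are independent when $\nu\sim\mathcal N(0,Q)$.

**Lemma A.1 (Tropp, 2016, Theorem I).** *Independent centered symmetric $d\times d$ matrices $Y_i$ satisfy*
$$\mathbb E\Big\|\sum_iY_i\Big\|\le C\sqrt{\log(2d)}\,\Big\|\sum_i\mathbb EY_i^2\Big\|^{1/2}+C\log(2d)\big(\mathbb E\max_i\|Y_i\|^2\big)^{1/2}.$$

### A.2 Convergence: Proof of Proposition 3.6

**Concentration.** Condition on the past in one of the first $s+1$ rounds, and let $Y_i$ be its $nT$ centered, symmetrized summands. By (P1), $\|\mathbb EY_i^2\|\le CM_1^2d$, and $\|Y_i\|_F$ has $L^q$ norm at most $2q^5M_1d$. Use $q=2+\log(nT)$ to bound the maximum. Lemma A.1 gives
$$\mathbb E\Big\|\frac1{nT}\sum_iY_i\Big\|\le CM_1\log^C(2dnT)\Big(\sqrt{\frac d{nT}}+\frac d{nT}\Big)\le\frac1{80s^2}.$$

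By Markov's inequality and a union bound, with probability at least $0.95$ all $s+1$ averages are within $1/(2s)$ of their conditional means. They are then within $1/s$ of the task averages of the targets in (P1). We work on this event.

**Growing the subspace.** Define
$$\mathcal E(S)=\frac1T\sum_t\operatorname{tr}(G_tQ_{t|S}),\qquad W(S)=\frac1T\sum_tQ_{t|S}G_tQ_{t|S}.$$

Adding a unit vector $v$ to $S$ subtracts $Q_{|S}vv^\top Q_{|S}/(v^\top Q_{|S}v)$ from $Q_{|S}$, or nothing if $v\in S$. Hence it lowers $\mathcal E$ by at least $v^\top W(S)v/L$. The chosen eigenvector satisfies $v^\top W(S)v\ge\|W(S)\|-2/s$. Since $\mathcal E(\{0\})\le L^3$, some round has
$$\|W(S)\|\le (L^4+2)/s\le L^{-35}.$$

Next, $\operatorname{tr}(GQ_{|S})=\langle G^{1/2},G^{1/2}Q_{|S}P_V\rangle$. Cauchy–Schwarz gives
$$\mathcal E(S)^2\le\Big(\frac1T\sum_t\operatorname{tr}G_t\Big)\operatorname{tr}\big(P_VW(S)P_V\big)\le L^3\|W(S)\|.$$
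As $\mathcal E$ never increases, the final subspace has $\mathcal E(S)\le L^{-16}$.

**Trimming.** By (5), $\frac1T\sum_t\|(I-B_tQ_t)G_t^{1/2}\|_F^2\le\mathcal E(S)$. Let $\bar G=\frac1T\sum_tG_t$, and let $Z$ be the matrix formed in step 2. Then
$$\|Z-\bar G\|\le2\sqrt{L\,\mathcal E(S)}+\mathcal E(S)+1/s\le L^{-7}.$$

The top $r$ eigenvalues of $Z$ are therefore at least $1/(2L)$. Since $P_V^\perp Z=P_V^\perp(Z-\bar G)$, each corresponding unit eigenvector $u$ has $\|P_V^\perp u\|\le2L^{-6}$. Thus $\operatorname{dist}(\hat\Phi_0,\Phi_\star)\le L^{-5}$.

**Refining.** By the triangle inequality, a reset can only decrease the distance to $V$, and all iterates stay within $3L^{-5}$ of $V$.

Consider a step from $\Phi$, with row space $S$ and distance $\delta$. Since $X_3=P_S^\perp X_3P_S$, the rows of $\Phi X_3^\top$ are orthogonal to those of $\Phi$. The updated matrix thus has singular values at least one, and orthonormalization can only shrink its component in $V^\perp$. Using $\operatorname{tr}X_3=0$,

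$$\delta_+^2\le\|(\Phi+\eta\Phi X_3^\top)P_V^\perp\|_F^2\le\delta^2-2\eta\operatorname{tr}(P_VX_3)+\eta^2\|X_3\|_F^2.\tag{6}$$

For each task, $QB=I-A$ and (5) give
$$\operatorname{tr}(P_VQ_{|S}GQB)=\operatorname{tr}(GQ_{|S})-\operatorname{tr}(P_VQ_{|S}P_V\,G\,P_VA)\ge\operatorname{tr}(GP_S^\perp)-L^{5/2}\delta^3.$$
Here we used $\operatorname{tr}(P_VQ_{|S}P_V)\le L\delta^2$ and $\|P_VA\|\le\sqrt L\,\delta$.

The error matrix in (P2) has range in $S^\perp$. Its trace against $P_V$ is therefore at most $\sqrt r\,\delta(\delta/(2s)+\beta)$ in absolute value.

At most $nT/(2L^2)$ blocks have been used, so the average of $G_t$ over the unused blocks is at least $P_V/(2L)$. Conditionally on the past,
$$\mathbb E\operatorname{tr}(P_VX_3)\ge\frac{\delta^2}{2L}-L^{5/2}\delta^3-\sqrt L\,\delta\Big(\frac\delta{2s}+\beta\Big)\ge\frac{\delta^2}{4L}-2L^2\beta^2 .$$

Put $c_j=\mathbb E\operatorname{dist}(\hat\Phi_j,\Phi_\star)^2-8L^3\beta^2$. Then (6) yields
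$$c_j\le\frac{j-1}{j+1}c_{j-1}+\frac{16L^2M_2^2d}{(j+1)^2}.$$
Multiplying by $j(j+1)$ and summing gives
$$c_J\le\frac{16L^2M_2^2d}{J+1}\le\frac{32L^4M_2^2d}{nT}.$$
Markov's inequality at level $0.05$ completes the proof. ∎

### A.3 The Fast-Sampling Setting

**Proof of Lemma 3.4.** Let $\Lambda=\Phi_\star Q\Phi_\star^\top$, and write $\Phi_\star\nu=\Lambda^{1/2}\gamma$ with $\gamma\sim\mathcal N(0,I_r)$. The vector $\nu-Q\Phi_\star^\top\Lambda^{-1/2}\gamma$ is centered and independent of $(x,b,\gamma)$, which determines $f$. Hence $\operatorname{Cov}(f,\nu\nu^\top)=QHQ$, where

$$H=\Phi_\star^\top\Lambda^{-1/2}\,\mathbb E[f(\gamma\gamma^\top-I)]\,\Lambda^{-1/2}\Phi_\star.\tag{7}$$

*Removing the drift.* Define $\psi(z,a)=\|g(z+\sqrt\varepsilon a)-g(z)\|^2/\varepsilon$. Then $0\le\psi\le\|a\|^2$, and $\sqrt\psi$ is 1-Lipschitz in $a$. We have $f=\psi(z,\Lambda^{1/2}\gamma+\sqrt\varepsilon\Phi_\star b)$. Replacing $f$ by $\psi(z,\Lambda^{1/2}\gamma)$ therefore changes (7) by at most $K^C\sqrt\varepsilon$.

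*Splitting the step.* Let $\gamma'$ be an independent copy of $\gamma$. We may replace $I$ in (7) by $\gamma'\gamma'^\top$. The vectors $\alpha_\pm=(\gamma\pm\gamma')/\sqrt2$ are independent standard Gaussians. With $\Theta=(\varepsilon\Lambda/2)^{1/2}$,
$$\gamma\gamma^\top-\gamma'\gamma'^\top=\alpha_+\alpha_-^\top+\alpha_-\alpha_+^\top,\qquad \sqrt\varepsilon\Lambda^{1/2}\gamma=\Theta\alpha_++\Theta\alpha_- .$$

Conditionally on $\alpha_\pm$, replace $z$ by $z-\Theta\alpha_-$. By Assumption 3.1(b), this changes the conditional mean of $\psi$ by at most $\kappa^2\|\gamma\|^2\|\Theta\alpha_-\|$. The total cost is again $K^C\sqrt\varepsilon$. The expectation in (7) has now become

$$\frac1\varepsilon\,\mathbb E\Big[\|g(z+\Theta\alpha_+)-g(z-\Theta\alpha_-)\|^2\big(\alpha_+\alpha_-^\top+\alpha_-\alpha_+^\top\big)\Big].\tag{8}$$

*Positivity.* Let $\bar g(z)=\mathbb E_{\alpha_+}g(z+\Theta\alpha_+)$, with Jacobian $D\bar g$. Gaussian integration by parts gives
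$$\mathbb E_{\alpha_\pm}[g(z\pm\Theta\alpha_\pm)\alpha_\pm^\top]=\pm D\bar g(z)\Theta.$$
On expanding the square in (8), the two squared norms contribute zero, because each is independent of one of $\alpha_\pm$. The cross term gives $4\Theta\,\mathbb E[D\bar g^\top D\bar g]\,\Theta/\varepsilon$. Thus $\|H-G\|\le K^C\sqrt\varepsilon$ for
$$G=2\Phi_\star^\top\,\mathbb E[D\bar g(z)^\top D\bar g(z)]\,\Phi_\star,\qquad 0\preceq G\preceq2P_V.$$

*Diversity.* We have $\sup\|g-\bar g\|\le\sqrt{\varepsilon\kappa r}$, and $h\mapsto h-\mathbb E[h\mid z_{-v}]$ is a contraction in $L^2$. The triangle inequality and Assumption 3.1(c) give
$$\Big(\frac\kappa T\sum_t\mathbb E\|\partial_v\bar g_t(z)\|^2\Big)^{1/2}\ge\sqrt\lambda-\sqrt{\varepsilon\kappa r}\ge\sqrt{\lambda/2}.$$
This is the claimed lower bound on $\frac1T\sum_tG_t$. ∎

**Proof of Lemma 3.7.** The family from Lemma 3.4 is admissible. Throughout, $\dim S\le s=L^{40}$, and the exponents $C$ do not depend on $C_0$.

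*The auxiliary regression.* For vectors $a,c$, independence of $\nu$ gives
$$\mathbb E\langle(a,c),\varphi\rangle^2\ge\tfrac12\|a\|^2+(1-2\kappa\varepsilon)\|c\|^2 .$$
So $\Omega=\mathbb E\varphi\varphi^\top\succeq I/2$. Also, $\mathbb E\|\hat\Omega-\Omega\|_F^2\le\mathbb E\|\varphi\|^4/m\le L^C/m$.

Let $\iota=\mathbf 1\{\hat\Omega\succeq I/4\}$, $p=\mathbb E\iota$, and $\bar B=\mathbb E[\iota\Psi^\top\hat Q^{-1}\Psi]$. We have $\|\mathbb E\hat Q-\Psi Q\Psi^\top\|\le2\kappa\varepsilon$, and $\|\hat Q^{-1}\|\le4$ when $\iota=1$. Chebyshev's inequality and the resolvent identity give

$$|1-p|+\|\bar B-B\|\le L^C(m^{-1/2}+\varepsilon).\tag{9}$$

*Moments.* When $\iota=1$, we have $\sum_ja_j^2\le4\|\varphi\|^2/m$. Hence, for unit $u$,

$$|\langle u,\check e\rangle|\le|\langle u,e\rangle|+2\|\varphi\|\Big(\frac1m\sum_j\langle u,e_j\rangle^2\Big)^{1/2},\qquad \|\bar e\|\le4\|\varphi\|.\tag{10}$$

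Both quantities have $L^q$ norm at most $L^Cq$. Since $f\le\|\Phi_\star e\|^2$, we also have $\|f\|_{L^q}\le L^Cq$ and $\|\Delta\|_{L^q}\le L^Cq(1+\sigma^2/\varepsilon)$. Hölder's inequality gives the value of $M_1$. Summing second moments over bases of $\mathbb R^d$ and $S$ gives the value of $M_2$.

*Means.* Let $\mathbb E_0$ denote expectation given the variables $(x,b,\nu)$ of the main transition. Since $\Psi\check e=0$,
$$\check e=A\check e=\iota\Big(Ae-\sum_ja_jAe_j\Big).$$
Each $A\nu_j$ is centered and independent of $(\varphi,\varphi_1,\dots,\varphi_m)$, and hence of $\iota$ and $a_j$. Therefore

$$\mathbb E_0\check e=pA\nu+\sqrt\varepsilon\,\zeta,\qquad \zeta=pAb-A\,\mathbb E_0\Big[\iota\sum_ja_jb_j\Big],\qquad \mathbb E_0\bar e=\bar Be.\tag{11}$$

As in (10), $\|\langle u,\zeta\rangle\|_{L^4}\le L^C$ for unit $u$.

Given $(x,b,\nu)$ and both auxiliary sets, $\Delta$ has mean $f-\mathbb Ef$. The two auxiliary sets are independent. Thus, for example, $\mathbb EX_1=\operatorname{Cov}(f,\mathbb E_0\check e\,\mathbb E_0\check e^\top)$. By Lemma 3.4, up to spectral-norm error $L^C\sqrt\varepsilon$,
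$$\mathbb EX_1\approx p^2Q_{|S}HQ_{|S},\qquad \mathbb EX_2\approx\bar BQHQ\bar B.$$
Together with (9) and the bound on $\|H-G\|$, this proves (P1) for large $C_0$.

Similarly,

$$\mathbb EX_3=p\,Q_{|S}HQ\bar B+\sqrt\varepsilon\,\operatorname{Cov}\big(f,\;pA\nu b^\top+\zeta e^\top\big)\bar B.\tag{12}$$

Both $H$ and $G$ have range in $V$, and $\|Q_{|S}P_V\|\le L\delta$. The first term of (12) is therefore within $L^C(m^{-1/2}+\sqrt\varepsilon)\delta$ of $Q_{|S}GQB$. The second has norm at most $L^C\sqrt\varepsilon$. This proves (P2) in general.

*No floor in the linear Gaussian case.* Now $\mathbb E[b\mid\varphi]$ is linear in $\varphi$. Since $\sum_ja_j\varphi_j=\varphi$, equation (11) gives
$$\zeta=pA\big(b-\mathbb E[b\mid\varphi]\big).$$
So $\zeta$ and $A\nu$ are both centered Gaussian vectors uncorrelated with $\varphi$.

Let $U,U'$ be scalar linear functions of $(x,b,\nu)$, with $U$ uncorrelated with $\varphi$. Let $U_\star,U'_\star$ be their conditional means given $\varphi_\star=(\Phi_\star x,\Phi_\star e)$. The variable $f$ is a function of $\varphi_\star$, and Gaussian conditional covariances are constant. Hence
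$$|\operatorname{Cov}(f,UU')|=|\operatorname{Cov}(f,U_\star U_\star')|\le\sqrt3\,\|f\|_{L^2}\|U_\star\|_{L^2}\|U'\|_{L^2}.$$

Because $U$ is uncorrelated with $\varphi$,
$$\mathbb E[U\varphi_\star]=\mathbb E\big[U\,(\Phi_\star P_S^\perp x,\ \Phi_\star P_S^\perp e)\big].$$
This has norm at most $C\sqrt\kappa\,\delta\|U\|_{L^2}$. Since $\mathbb E\varphi_\star\varphi_\star^\top\succeq I/2$, we get $\|U_\star\|_{L^2}\le C\sqrt\kappa\,\delta\|U\|_{L^2}$.

The second term of (12) therefore has norm at most $L^C\sqrt\varepsilon\,\delta$, and (P2) holds with $\beta=0$. ∎

### A.4 The Reversible Setting: Proof of Theorem 4.1

In this section, redefine $\ell=\|y'-y\|^2$ and $f=\|g(z')-g(z)\|^2$. Put
$$e_\pm=\frac{x\pm x'}{\sqrt{2(1-\bar\rho)}},\qquad Q_\pm=\operatorname{Cov}(e_\pm)=\frac{\Sigma\pm\Gamma}{1-\bar\rho}.$$

Symmetry of $\Gamma$ makes $e_+$ and $e_-$ independent, and $I\preceq Q_\pm\preceq2\kappa I/(1-\bar\rho)$. The argument for (7) gives $\operatorname{Cov}(f,e_\pm e_\pm^\top)=Q_\pm H_\pm Q_\pm$. Here $H_\pm$ is symmetric with range in $V$, and $\|H_\pm\|\le\sqrt2\|f\|_{L^2}\le Cr\kappa$.

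**Every head leaves a second-order signal.** For smooth $g$, integration by parts gives $H_\pm=\mathbb E\nabla^2_{e_\pm}f$. Also, $\nabla_{e_\pm}=\sqrt{(1-\bar\rho)/2}\,(\nabla_x\pm\nabla_{x'})$. Only mixed derivatives survive in the difference:

$$H_--H_+=4(1-\bar\rho)\,\Phi_\star^\top\Xi\,\Phi_\star,\qquad \Xi=\mathbb E[Dg(z)^\top Dg(z')].\tag{13}$$

The matrix $\Xi$ is symmetric by exchangeability. Mollification extends (13) to Lipschitz $g$.

After a common linear change of coordinates, $(z,z')$ consists of $r$ independent standard Gaussian pairs, each with correlation at least $\rho$. Let $g^{[k]}$ be the Hermite component of $g$ of degree $k$, and let $g^{\rm low}=\sum_{k\le K}g^{[k]}$. Differentiation lowers the degree by one, so Mehler's formula gives
$$v^\top\Xi v\ge\sum_{k\ge1}\rho^{k-1}\|\partial_vg^{[k]}\|_{L^2}^2\ge\rho^K\|\partial_vg^{\rm low}\|_{L^2}^2 .$$

The sum $\sum_kk\|g^{[k]}\|_{L^2}^2$ is the mean squared Frobenius norm of the Jacobian in the standardized coordinates, so it is at most $r\kappa$. Hence $\|g-g^{\rm low}\|_{L^2}^2\le r\kappa/K=\lambda/2$.

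Apply the triangle inequality as in Lemma 3.4, now with the Gaussian Poincaré inequality. For unit $v$,
$$\frac\kappa T\sum_t\|\partial_vg_t^{\rm low}\|_{L^2}^2\ge\big(\sqrt\lambda-\sqrt{\lambda/2}\big)^2\ge\frac\lambda{16}.$$
By (13) and Jensen's inequality,

$$\frac1{2T}\sum_{t,\pm}H_{t,\pm}^2\succeq\Big(\frac{(1-\bar\rho)\rho^K\lambda}{8\kappa}\Big)^2P_V.\tag{14}$$

**The probe.** The matrices $H_\pm$ need not be positive, so we estimate squares. Split each task's data between two new tasks, one using $e=e_+$ and the other $e=e_-$. Use (3) with $\varphi=\Psi e$.

A block now has two independent halves, indicated by superscripts. Each half contains a main transition, an auxiliary set, and an extra transition for forming $\Delta$. Set
$$\begin{aligned}
X_1&=\Delta^{(1)}\Delta^{(2)}\langle e^{(1)},e^{(2)}\rangle\,\check e^{(1)}\check e^{(2)\top},\\
X_2&=\Delta^{(1)}\Delta^{(2)}\langle e^{(1)},e^{(2)}\rangle\,\bar e^{(1)}\bar e^{(2)\top},\\
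X_3&=\Delta^{(1)}\Delta^{(2)}\langle\Psi e^{(1)},\Psi e^{(2)}\rangle\,\check e^{(1)}\bar e^{(2)\top}.
\end{aligned}$$

Take $L=\lceil\tilde K^C\rceil$. The derivations of (9)–(11) apply with no drift. They give $\mathbb E[\check e\mid e]=pAe$, $\mathbb E[\bar e\mid e]=\bar Be$, and $|1-p|+\|\bar B-B\|\le L^Cm^{-1/2}$. Thus
$$\mathbb E[\Delta\check ee^\top]=pQ_{|S}HQ,\qquad \mathbb E[\Delta\bar ee^\top]=\bar BQHQ .$$

Let $G=HQ^2H$ and $G^S=HQP_SQH$. Independence of the halves gives
$$\mathbb EX_1=p^2Q_{|S}GQ_{|S},\qquad \mathbb EX_2=\bar BQGQ\bar B,\qquad \mathbb EX_3=p\,Q_{|S}G^SQ\bar B .$$

We have $G\succeq H^2$. In the setting of (P2), each unit $u\in V$ satisfies
$$\|P_SQu\|\ge u^\top P_SQu\ge1-L\delta\ge\tfrac12,$$
so $G^S\succeq H^2/4$. By (14) and the bounds on $\|H\|$ and $\|Q\|$, both families are admissible.

Choose $m$ to be a large power of $L$. The mean conditions in (P1) follow. Since $\|Q_{|S}P_V\|\le L\delta$, the mean condition in (P2) holds with $\beta=0$.

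Finally, $\|\langle e^{(1)},e^{(2)}\rangle\|_{L^q}\le CLq\sqrt d$, with $r$ in place of $d$ for the projected inner product in (P2). Also, $\|\Delta\|_{L^q}\le Cq(r\kappa+\sigma^2)$. Hölder's inequality and (10) give
$$M_1=L^C(1+\sigma^2)^2\sqrt d,\qquad M_2=L^C(1+\sigma^2)^2 .$$
Proposition 3.6 completes the proof. ∎

### A.5 Hardness: Proof of Theorem 4.2

We use the main result of Bruna et al. (2021), rescaled to standard Gaussians. Let $\omega=\sqrt{8\pi d}$, let $\tau\in(0,1)$ be inverse polynomial in $d$, and let $u$ be a hidden random unit vector. A *continuous LWE sample* is $(\xi,\theta)$ with
$$\xi\sim\mathcal N(0,I_d),\qquad \theta=\omega\langle u,\xi\rangle+\mathcal N(0,\tau^2)\pmod{2\pi}.$$
Any polynomial-time test distinguishing such samples from samples with independent uniform $\theta$ yields a polynomial-time quantum algorithm for GapSVP within factor $\tilde O(d/\tau)$.

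**Creating correlated data.** Fix an integer $a\ge0$, and let $\omega_a=\omega\sqrt{a^2+1}$. From three samples, form
$$x=\frac{a\xi_0+\xi_1}{\sqrt{a^2+1}},\qquad x'=\frac{a\xi_0+\xi_2}{\sqrt{a^2+1}},$$
$$y=\frac{\cos(a\theta_0+\theta_1)}{\omega_a}+w,\qquad y'=\frac{\cos(a\theta_0+\theta_2)}{\omega_a}+w',$$
where $w,w'$ are independent standard Gaussians.

If $\tau$ were zero, this would be a transition with $\Phi_\star=u^\top$ and head $g(z)=\cos(\omega_az)/\omega_a$. The head is 1-Lipschitz and has variance at least $\lambda=1/(4\omega_a^2)$. Thus
$$1-\rho=\frac1{a^2+1},\qquad K=64\pi d\,(a^2+1).$$
Taking $a=0$ gives iid data. For fixed $\alpha<1$, a polynomially large $a$ gives $1-\rho\le K^{-\alpha}$.

**The test.** Suppose the excluded algorithm exists. Run it with $\delta=1/(10\omega)$, stopping it at its time bound. It uses $N=\mathrm{poly}(d)$ transitions, where $N$ does not depend on $\tau$. Choose $\tau=1/(100\sqrt N)$.

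The phase noise shifts each label by a quantity of mean square at most $\tau^2$. By convexity, the Kullback–Leibler divergence from the ideal dataset is at most $N\tau^2$. The total variation distance is therefore below $0.01$.

With probability above $0.65$, one choice of sign for the output $\hat u$ then satisfies $\|\hat u-u\|\le\sqrt2\,\delta$. On a fresh sample,
$$\mathbb E\cos(\theta-\omega\langle\hat u,\xi\rangle)=\exp\Big(-\frac{\omega^2\|\hat u-u\|^2+\tau^2}{2}\Big)>0.9 .$$
For uniform phases this expectation is zero. Testing both signs and repeating gives a polynomial-time distinguisher with exponentially small error, contradicting the assumption. ∎

## Appendix B: Case Study: Dynamical Systems

### B.1 Linear Systems with Nonlinear Outputs

**Proof of Corollary 3.10.** Assumption 3.1 holds with $b=\mathcal A_tx$. Keep one transition in every $\tau_{\rm mix}$, so that $k=\tau_{\rm mix}-1$ steps separate consecutive retained transitions.

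Let $F=\Sigma^{-1/2}(I+\varepsilon\mathcal A)\Sigma^{1/2}$. Stationarity gives
$$FF^\top=I-\varepsilon\Sigma^{-1/2}Q\Sigma^{-1/2}\preceq(1-\varepsilon/\kappa)I .$$
States $k$ steps apart therefore have mutual information
$$-\tfrac12\log\det\big(I-F^k(F^k)^\top\big)\le d\,e^{-k\varepsilon/\kappa}.$$

By the Markov property and the chain rule, the retained transitions of all tasks are within divergence $N'Td\,e^{-k\varepsilon/\kappa}\le10^{-4}$ of independent transitions. Pinsker's inequality bounds the total variation distance by $0.01$, and Theorem 3.8 applies. ∎

### B.2 Imitation of Nonlinear Controllers

Suppose expert $t$ applies the action $g_t(\Phi_\star x)$ to a linear plant, so that $b=\mathcal A_tx+\mathcal B_tg_t(\Phi_\star x)$. Let the recorded actions contain independent measurement noise.

If episodes start from well-conditioned centered Gaussian states, and the plant matrices and mean actions are bounded, then Gaussian concentration verifies Assumption 3.1 for the first transition of each episode. Under its diversity and sampling conditions, Theorem 3.8 recovers the features shared by the experts, up to the additive term $K^C\varepsilon$, without identifying any plant or policy.
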